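# A Short Proof of the Privacy Bound for Worst-Case Distribution-Based Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who knows how sensitive values are distributed can attack an anonymized group of records. Wong, Fu, Wang, Xu, Pei and Yu gave a condition on the prior probabilities in a group under which nobody is linked to a sensitive value $x$ with probability above $1/r$. Their proof uses two lemmas and a matching between partitions of the possible worlds. We give a proof of a few lines, with the same bound, by passing from probabilities to odds. The theorem holds when priors are given for "$x$" and "not $x$". If the adversary also uses separate priors for the other values, it can fail. We determine exactly when it survives, which includes every case in which the original argument is valid, and give a corrected condition for the general case.

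## 1 Introduction

A common way to publish personal data is to divide the records into groups and to hide, within each group, which sensitive value belongs to whom [11]. How much this protects depends on what the adversary already knows.

**Example 1 (Data Publishing).** A hospital reveals that exactly one of Ann, Ben and Carl has heart disease. An adversary with no other information suspects each of them with probability $1/3$. □

**Example 2 (Background Knowledge).** Suppose the adversary knows that the disease rates among people like Ann, Ben and Carl are $1/4$, $1/5$ and $1/6$. The corresponding odds are $1/3$, $1/4$ and $1/5$. After the release, suspicion is divided in proportion to these odds, giving $20/47$, $15/47$ and $12/47$. All three are below $1/2$. Had Ann's rate been $1/2$, her share would have been $20/29$. □

So a group is safe when its priors are close enough. The main theorem of Wong et al. [1, Theorem 1] says how close, and their anonymization algorithm ART is built on it.

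The only proof of that theorem known to us is in the appendix of [1]. It partitions sets of possible worlds into blocks and matches the blocks. It then proves two comparison lemmas, for the tuples with the smallest and the largest prior, and substitutes the hypothesis into the resulting fraction. This approach has two drawbacks. It leaves the form of the hypothesis unexplained, and one of its identities needs an unstated assumption on the values other than $x$.

Our proof rests on Example 2. The probability of linking a tuple to $x$ is its share of the total odds. For a group of size $N$, the hypothesis of [1] says precisely that every tuple has at least $(r-1)/(N-1)$ times the largest odds. Hence any $N-1$ tuples together have at least $r-1$ times the odds of the remaining one.

This paper makes three contributions. Firstly, it proves the theorem with no lemmas and no partitioning or matching of worlds. Secondly, it identifies the exact range in which the theorem is true. Finally, it gives a condition that guarantees privacy outside that range as well. The first result does not depend on the other two. The formula by odds is classical, and Section 5 gives its sources.

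## 2 Problem Definition

We use the terminology of [1]. Each tuple of a table has quasi-identifier (QI) attributes and one sensitive attribute. The tuples are partitioned into anonymized groups, or *A-groups*. For each A-group, the publisher releases the QI values of its tuples and the multiset of their sensitive values.

Fix a set of QI attributes. The values of a tuple on this set form its *signature*. For each signature $s$ and value $y$, the adversary knows the prior probability $p(s:y)$ that a tuple with signature $s$ has value $y$. The probability that tuple $t$ has value $x$, given the release, is written $p(t:x)$.

**Definition 1 ($r$-robustness [1]).** A release is *$r$-robust* if $p(t:x)\le 1/r$ for every tuple $t$ and every sensitive value $x$.

The problem is to guarantee this inequality by a simple condition on the priors within each A-group.

## 3 Probability Formulation

Let $L$ be an A-group with tuples $t_1,\dots,t_N$, whose signatures $s_1,\dots,s_N$ need not be distinct. Fix a sensitive value $x$ and put $f_v=p(s_v:x)$.

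**Definition 2 (Possible World).** A *possible world* $w$ gives each tuple $t_v$ a value $w(t_v)$, so that these values together form the multiset of $L$. We write $W_v$ for the set of worlds with $w(t_v)=x$.

As in [1], tuples are independent under the prior. Thus $w$ has weight
$$p(w)=\prod_{a=1}^N p(s_a:w(t_a)), \tag{1}$$
and
$$p(t_v:x)=\frac{\sum_{w\in W_v}p(w)}{\sum_{w}p(w)}. \tag{2}$$
We always assume that some world has positive weight, since otherwise (2) is undefined.

The values other than $x$ can be treated in two ways.

**Definition 3 (Binary and Multi-Valued Models).** In the *binary model*, all values other than $x$ count as one value $\bar x$, with $p(s_v:\bar x)=1-f_v$. In the *multi-valued model*, they stay distinct, each with its own prior.

The binary model is that of the running example in [1], whose Table 4 has the columns "Heart Disease" and "Not Heart Disease". The companion paper [2, Section 3] adopts it explicitly. The definition of a possible world in [1], taken literally, also admits the multi-valued model. We treat the binary model in Section 4.1 and the multi-valued model in Section 4.2.

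## 4 Guarantee for Data Publishing

From now on, as in [1], $x$ appears exactly once in $L$ and $N\ge r>1$.

### 4.1 Theoretical Property

**Definition 4 (Probability Deviation).** Let $f_{max}=\max_v f_v$. The *deviation* of $t_v$ is $\triangle_v=f_{max}-f_v$.

**Theorem 1 (Wong et al. [1]).** *In the binary model, suppose that every $v\in[1,N]$ satisfies*
$$\triangle_v\le\frac{(N-r)f_{max}}{f_{max}(r-1)/(1-f_{max})+(N-1)}. \tag{3}$$
*Then $p(t_v:x)\le 1/r$ for every $v\in[1,N]$.*

**Proof:** See the Appendix. □

The two extreme values of $f_{max}$ do not arise in either model. If $f_{max}=0$, every world has weight zero. If $f_{max}=1$, then [1] reads the right side of (3) as $0$. This forces all $f_v=1$, and since $N\ge2$, every world again has weight zero. We therefore take $0<f_{max}<1$ and define the *odds*
$$o_v=\frac{f_v}{1-f_v}.$$

To illustrate the theorem, take Example 2 with $r=2$. The greatest deviation is $1/4-1/6=1/12$, and the right side of (3) is $3/28$, so the theorem applies. In terms of odds, the same check reads $1/3\le 2\times 1/5$.

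### 4.2 The Multi-Valued Model

In the multi-valued model, Inequality (3) is not sufficient, even if it is imposed for every sensitive value.

**Example 3 (A Privacy Breach).** Let $N=3$ and $r=2$. Let $L$ contain the values $x,y,z$, with the following priors.

| $p(\,)$ | $x$ | $y$ | $z$ | $u$ |
|---|---|---|---|---|
| $s_1$ | 0.3 | 0.2 | 0.2 | 0.3 |
| $s_2$ | 0.2 | 0.3 | 0.3 | 0.2 |
| $s_3$ | 0.2 | 0.3 | 0.3 | 0.2 |

In each column the maximum is $0.3$ and the greatest deviation is $0.1$. The right side of (3) is $21/170>0.1$, so (3) holds for all four values. The two worlds in $W_1$ have weight $0.027$ each, and the other four worlds have weight $0.012$ each. Hence
$$p(t_1:x)=\frac{0.054}{0.102}=\frac{9}{17}>\frac12 .$$
□

The step of [1] that fails here is in the proof of its Lemma 2. There, the priors of $t_v$ for the values other than $x$ that it can receive in $L$ are taken to sum to $1-f_v$. For $t_2$ above, they sum to $0.6$ and not to $0.8$.

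To see when the theorem survives, write $p(s_a:y)=(1-f_a)\,q_a(y)$ for $y\ne x$. Thus $q_a$ is the prior of $t_a$ given that its value is not $x$. Put
$$C_v=\sum_{w\in W_v}\ \prod_{a\ne v}q_a(w(t_a)).$$

**Theorem 2.** *Fix the multiset of $L$ and the distributions $q_1,\dots,q_N$, with the $C_v$ not all zero. The implication in Theorem 1 holds in the multi-valued model for all choices of $f_1,\dots,f_N$ and $r$ if and only if $C_1=\dots=C_N$.*

**Proof:** By (1), the total weight of $W_v$ is $o_vC_v\prod_a(1-f_a)$. The sets $W_v$ partition the worlds, so $p(t_v:x)=o_vC_v/\sum_a o_aC_a$.

If the $C_v$ are equal, they cancel. The probabilities are then those of the binary model, in which every $C_v$ is $1$, and Theorem 1 applies.

Conversely, take all $f_v=1/2$ and $r=N$, so that (3) holds. The $N$ numbers $C_v/\sum_aC_a$ sum to $1$ and are each at most $1/N$. Hence they are equal. □

The $C_v$ are equal, for instance, when $q_1=\dots=q_N$. They are also equal whenever the argument of [1] is valid. Indeed, for a tuple $t_v$ of smallest prior and each $a\ne v$, that argument splits $W_a$ and $W_v$ into matched blocks. The two blocks of a pair have weights $f_a(1-f_v)C$ and $f_v(1-f_a)C$ with a common $C$. Summing over the pairs gives $C_a=C_v$, since (3) makes all the priors $f_a$ positive. So the short proof loses no case covered by the original one.

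For arbitrary priors, it suffices to compare $x$ with each other value separately.

**Theorem 3.** *In the multi-valued model, suppose that for all $a\ne v$ and every value $y\neq x$ in $L$,*
$$(r-1)\,p(s_v:x)\,p(s_a:y)\le(N-1)\,p(s_a:x)\,p(s_v:y). \tag{4}$$
*Then $p(t_v:x)\le 1/r$ for every $v\in[1,N]$.*

**Proof:** Exchanging the values of $t_v$ and $t_a$ is a bijection $w\mapsto w'$ from $W_v$ to $W_a$. It changes only two factors of (1), so (4) gives $(r-1)p(w)\le(N-1)p(w')$. Summing over $w\in W_v$ yields $(r-1)\,p(t_v:x)\le(N-1)\,p(t_a:x)$. Averaging over the $N-1$ indices $a\ne v$ gives $(r-1)\,p(t_v:x)\le 1-p(t_v:x)$. □

## 5 Related Work

Two lines of work are relevant. The first concerns background knowledge in data publishing. The model and Theorem 1 are due to [1, 2], and the exchange in Theorem 3 is a simplified form of the matching in [1]. The authors of [1] also have a conference paper on the subject [3]. We have not seen its text, and our comparisons refer to [1]. Priors that depend on the QI values are also studied in [4], and [5] groups tuples by the Jensen–Shannon divergence of their priors.

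The second concerns odds. When independent binary variables are conditioned on their sum, each outcome has probability proportional to a product of odds. This is standard in sampling theory [6, 7], and Equation (5) below is the case where the sum is one. Bounding such probabilities through a bound on odds ratios is the idea of Rosenbaum's sensitivity analysis for matched sets [8]. In privacy, ratio bounds underlie the amplification method of [9], and a re-identification bound of the form $\eta/(\eta+k-1)$ appears in [10].

We claim none of these ideas, and our proofs use no result from these papers. What the short proof adds is the observation that Inequality (3) is exactly an odds-ratio bound.

## 6 Conclusion

The condition of Wong et al. says that the odds in an A-group differ by a factor of at most $(N-1)/(r-1)$. In this form, their guarantee follows by adding $N-1$ inequalities. Against an adversary with separate priors for all values, the guarantee can fail, and Inequality (4) restores it. It remains to measure how much utility is lost when groups are formed under (4).

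## 7 Appendix

Recall that $o_v=f_v/(1-f_v)$. Write $f=f_{max}$ and $o=f/(1-f)$, so that $o=\max_v o_v>0$.

**Proof of Theorem 1:** Exactly one world gives $x$ to $t_v$. Its weight is $f_v\prod_{a\ne v}(1-f_a)=o_v\prod_{a}(1-f_a)$. The last product does not depend on $v$, so
$$p(t_v:x)=\frac{o_v}{o_1+\dots+o_N}. \tag{5}$$

Since $f=o(1-f)$, Inequality (3) for a tuple $t_a$ reads
$$(f-f_a)\big[(r-1)o+(N-1)\big]\le (N-r)f=(N-1)f-(r-1)\,o\,(1-f).$$
Collecting terms gives $(r-1)\,o\,(1-f_a)\le(N-1)f_a$, that is,
$$o_a\ge\frac{r-1}{N-1}\,o. \tag{6}$$

Summing (6) over the $N-1$ indices $a\ne v$ gives $\sum_{a\ne v}o_a\ge(r-1)\,o\ge(r-1)\,o_v$. So the denominator in (5) is at least $r\,o_v$, and $p(t_v:x)\le1/r$. □
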